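# A short proof of the description of the search area in the two phase method for multi-objective integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the result on which the two phase method of Przybylski, Gandibleux and Ehrgott rests: the search area is described by its maximal points, and these can be updated by an explicit formula when a new point is found.

The usual proofs generate candidates and then analyse their redundancies. We start instead from a maximal point of the updated area. Truncating one coordinate shows both that it has the required form and that it passes the test in the formula. The known points need not be finite in number or mutually nondominated.

We deduce that the second phase is exact under finiteness assumptions that hold whenever the feasible set is finite. For integer objective values, this includes the improved upper bound values.

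*Keywords:* Multi-objective combinatorial optimization; Two phase method; Search area; Local upper bounds

## 1. Introduction

The two phase method of Ulungu and Teghem [1] first solves weighted sum problems, and then searches the part of objective space that their solutions do not rule out. Przybylski, Gandibleux and Ehrgott [2] extended it to any number of objectives. Their main result, Propositions 1 and 2 of [2], describes this search area by a set of corner points and gives a formula for updating that set. The corner points, now called local upper bounds, have been studied further in [3–5].

We reprove both propositions from the definitions, under the same numbers, and derive the exactness of the method. The one statement labelled as a theorem in [2] is a result on the nadir point quoted from [6]. It is also proved below, as Lemma 1.

The problem under consideration is

$$\min\{z(x)=(z_1(x),\dots,z_p(x)) : x\in X\}, \tag{P}$$

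where $p\geqq 2$ and $X\neq\emptyset$. In [2], $z$ is linear and $X$ is the set of integer points of a polyhedron, but we do not use this. The elements of $Y=z(X)$ are the feasible points.

Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, with the order topology. For $v,w\in\bar{\mathbb R}^p$, the relations $v\leqq w$ and $v<w$ are meant componentwise, and $v\le w$ means $v\leqq w$ and $v\ne w$. If $v\leqq w$, we say that $v$ is *below* $w$ and $w$ is *above* $v$. For $S\subset\bar{\mathbb R}^p$ we put

$${\downarrow}S=\{v: v\leqq s\text{ for some }s\in S\},\qquad \max S=\{s\in S:\text{ no }v\in S\text{ satisfies }s\le v\}.$$

The nonnegative and positive orthants are $\mathbb R^p_{\geqq}$ and $\mathbb R^p_>$, the unit vectors are $e^1,\dots,e^p$, and $\mathbf 1$ is their sum.

A solution $x'$ *dominates* $x$ if $z(x')\le z(x)$. If no solution dominates $x$, then $x$ is *efficient* and $z(x)$ is *nondominated*. A solution is *supported* if it minimizes $\lambda^Tz$ for some weight $\lambda\in\mathbb R^p_>$. A set of efficient solutions is *complete* if its image is the set $Y_N$ of all nondominated points. The ideal point $y^I$ is the componentwise minimum of $Y$, and the nadir point $y^N$ is the componentwise maximum of $Y_N$.

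Section 2 discusses the earlier proofs, and Section 3 contains the new one. The exploration of the search area is treated in Section 4, and the improved upper bound values in Section 5.

## 2. The update formula: from candidates to maximal points

When a point $y$ is found, each corner point $u>y$ gives $p$ candidates, obtained by lowering one entry of $u$ to the corresponding entry of $y$. The formula of [2] keeps a candidate exactly when it is below no other old corner point. The proof there uses a three-part lemma on small perturbations, followed by a case distinction on whether a competing corner point survives the update. That every point of the area is below a maximal one is taken for granted.

The simplest proof that we know is due to Klamroth, Lacour and Vanderpooten [3]. It concerns finitely many mutually nondominated points in an open box, and it reaches the formula in three stages.

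- The old orthants are split, and the candidates are filtered against each other and against certain surviving points. This gives an irredundant cover of the new area [3, Proposition 3.1].
- Candidates obtained in different directions are compared, so that the filter can be rewritten in terms of the old points [3, Proposition 3.2].
- The corner points of an irredundant cover are identified with the maximal points [3, Proposition 2.6].

This analysis also yields a faster filter, which is not our subject. Eichfelder and Hoff [5] give an inductive proof for that variant under weaker hypotheses on the finite point set. Joswig and Loho [4] obtain a related update from the tropical double description method.

Our proof needs none of the three stages. We take a maximal point of the new area and show, in one step, that all old maximal points above it lie on a line parallel to an axis. There is therefore only one of them, and this uniqueness is the test in the formula. Two candidates are never compared.

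Two ideas are borrowed. Proposition 1 is the classical domination property of compact sets, applied to local upper bounds in bounded regions in [7] and [5, Theorem 3.8]. The update is an analogue of Berge's procedure for minimal transversals of a hypergraph [8], and tracing a transversal back to a unique parent is familiar in that setting, see Murakami and Uno [9].

## 3. The search area

The results of this section hold for every $p\geqq 1$.

**Definition 1.** A *region* is a closed set $S\subset\bar{\mathbb R}^p$ with ${\downarrow}S=S$. For $y\in\mathbb R^p$ let $S_y=\{v\in S: y\not<v\}$. Given a starting point $b\in\bar{\mathbb R}^p$ and any set $U\subset\mathbb R^p$, let

$$S(U)=\{v\leqq b : y\not<v\text{ for all }y\in U\},\qquad D(U)=\max S(U).$$

The set $\{v:y<v\}$ is open and contains every point above any of its points. Hence $S_y$ and $S(U)$ are regions. Clearly $S(U\cup\{y\})=S(U)_y$.

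The set $D(U)$ is that of [2, Definition 4], where $b$ is $(\infty,\dots,\infty)$ or $y^N$. That definition takes the maximal points $u$ such that $y\le u-\epsilon$ holds for no $y\in U$ and $\epsilon\in\mathbb R^p_>$. For given $y$ and $u$, such an $\epsilon$ exists exactly when $y<u$.

**Proposition 1.** *Every region $S$ satisfies $S={\downarrow}\max S$. In particular, for $b=(\infty,\dots,\infty)$ and all $L,U\subset\mathbb R^p$,*

$$(L+\mathbb R^p_{\geqq})\setminus(U+\mathbb R^p_>)=(L+\mathbb R^p_{\geqq})\cap{\downarrow}D(U).$$

**Proof.** Let $w\in S$. The points of $S$ above $w$ form a nonempty closed subset of the compact box $\prod_k[w_k,\infty]$. A point of this subset that maximizes $\sum_k\arctan v_k$ is maximal in $S$. Thus $S\subset{\downarrow}\max S\subset{\downarrow}S=S$. For the second statement, note that $S(U)\cap\mathbb R^p$ is the complement of $U+\mathbb R^p_>$. □

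**Proposition 2.** *Let $S$ be a region, $D=\max S$ and $y\in\mathbb R^p$. Put $W=\{u\in D:y<u\}$ and $u^k=(u_1,\dots,u_{k-1},y_k,u_{k+1},\dots,u_p)$. Then*

$$\max S_y=(D\setminus W)\ \cup\ \bigcup_{u\in W}\bigcup_{k=1}^p\{u^k : u\text{ is the only point of }D\text{ above }u^k\}. \tag{1}$$

*In particular, (1) gives $D(U\cup\{y\})$ in terms of $D=D(U)$, for every $U\subset\mathbb R^p$ and every $b$.*

**Proof.** Let $w\in\max S_y$. Since $y\not<w$, we can fix $k$ with $w_k\leqq y_k$. Let $u$ be any point of $D$ above $w$; there is one by Proposition 1. Replacing $u_k$ by $\min\{u_k,y_k\}$ gives a point of $S_y$ above $w$, which must be $w$ itself. So all points of $D$ above $w$ agree outside entry $k$. They are therefore comparable, and hence equal. If $u\in W$, we have just seen that $w=u^k$ and that $u$ is the only point of $D$ above it. Otherwise $u\in S_y$, and so $w=u\in D\setminus W$.

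Conversely, the points of $D\setminus W$ belong to $S_y$ and are maximal even in $S$. Let $u\in W$ be the only point of $D$ above $u^k$. Clearly $u^k\in S_y$. If $u^k\le v\in S$, then $v$ is below a point of $D$, which can only be $u$. Hence $v_k>y_k$ and $v_j=u_j>y_j$ for $j\ne k$, so $v\notin S_y$. Thus $u^k\in\max S_y$. □

In [2] the test reads that no $v\in D\setminus\{u\}$ satisfies $u^k\le v$. This is the same test, because $u^k\le u$ implies $u^k\notin D$. The proof of the main result is therefore complete.

Since $D(\emptyset)=\{b\}$, formula (1) also shows that $D(U)$ is finite when $U$ is finite.

**Example 1.** We use two points from [2, Example 2]. For $b=(\infty,\infty,\infty)$ and $U=\{(19,11,17)\}$,

$$D(U)=\{(19,\infty,\infty),\ (\infty,11,\infty),\ (\infty,\infty,17)\}.$$

For $y=(9,13,16)$, the set $W$ consists of the first and third points. The candidates $(19,\infty,16)$ and $(9,\infty,17)$ are below both of them and are rejected. The other four candidates pass the test, so

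$$D(U\cup\{y\})=\{(\infty,11,\infty),\ (9,\infty,\infty),\ (19,13,\infty),\ (\infty,13,17),\ (\infty,\infty,16)\}.$$

## 4. Exploration of the search area

Let $\Lambda\subset\mathbb R^p_>$ be a finite nonempty set of weights, and let $P(k)$ be problem (P) without objective $k$. From now on we make the following assumption, so that the steps of the method can be carried out. It holds whenever $X$ is finite.

**(A)** The points $y^I$ and $y^N$ exist, each $P(k)$ has finitely many efficient solutions, and $\{x\in X:\lambda^Tz(x)\leqq\alpha\}$ is finite for all $\lambda\in\Lambda$ and $\alpha\in\mathbb R$.

By (A), only finitely many feasible points are below any given point of $\mathbb R^p$. In particular, every feasible point is above a nondominated point.

A *list* is a finite set of pairwise incomparable points. To *update* a list $D$ by $y$ means to replace it by the right-hand side of (1), omitting the points $u^k$ with $y_k=y^I_k$. This is Algorithm 2 of [2]. Since ${\downarrow}D$ is a region whose set of maximal points is $D$, Propositions 1 and 2 show that the result $D'$ is again a list and that

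$$w\in{\downarrow}D,\quad y\not<w,\quad y^I<w\qquad\Longrightarrow\qquad w\in{\downarrow}D'. \tag{2}$$

Indeed, $w$ is below a maximal point of $({\downarrow}D)_y$, and that point is not omitted because it is strictly greater than $y^I$.

We state the method in the six steps of [2, Section 5]. It uses an upper bound value $\beta(R)$ for a list $R$ and the current weight $\lambda$. The simplest choice is

$$\beta_0(R)=\max\{\lambda^Tu:u\in R\},$$

where the maximum of an empty set of numbers is $-\infty$.

**Step 1.** Let $\bar X$ be the set of supported solutions.

**Step 2.** Add to $\bar X$ all efficient solutions of $P(1),\dots,P(p)$. Delete the members of $\bar X$ that are dominated by other members. Let $b$ be the componentwise maximum of $z(\bar X)$.

**Step 3.** Put $UP=\{b\}$ and update this list by each point of $z(\bar X)$.

**Step 4.** If $UP=\emptyset$, return the members of $\bar X$ that no other member dominates. Otherwise assign each point of $UP$ to an unused weight in $\Lambda$. Choose a weight $\lambda$ that has received points, mark it as used, and move its points from $UP$ to a new list $R$.

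**Step 5.** Enumerate solutions in order of nondecreasing $\lambda^Tz(x)$ until all those with $\lambda^Tz(x)\leqq\beta(R)$ have appeared. Add each to $\bar X$ unless a member of $\bar X$ dominates it. After any solution $x$, the list $R$ may be updated by $z(x)$, and $\beta(R)$ is then recomputed.

**Step 6.** Discard $R$, update $UP$ by the images of the solutions just added, and go to Step 4.

In [2], the weights are normals of nondominated facets of $\operatorname{conv}Y$, and each point is assigned to the nearest of the corresponding hyperplanes. The proofs below allow any choice. Step 1 is Phase 1, which [2] takes from [10]. We use only that its output consists of efficient solutions and includes every $x$ with $z(x)=y^I$, if there are any.

**Lemma 1** ([6])**.** *After Step 2, $\bar X$ consists of efficient solutions and contains every efficient $x$ with $z_k(x)=y^N_k$ for some $k$. In particular, $b=y^N$.*

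**Proof.** Suppose that $x$ is efficient for $P(k)$ and that $x'$ dominates $x$ in (P). Then $z(x')$ and $z(x)$ agree outside entry $k$, so $x'$ is added as well and $x$ is deleted.

Now let $x$ be efficient with $z_k(x)=y^N_k$. If some $x'$ dominated $x$ in $P(k)$, we could choose $x'$ efficient for (P). Then $z_k(x')\leqq y^N_k=z_k(x)$, and $x'$ would dominate $x$ in (P). So $x$ is efficient for $P(k)$. It is added and not deleted. □

The omission of points in the update is explained in [2] by the remark that points minimizing an objective are known from Phase 1. This step needs a different argument.

**Example 2.** Let $Y=\{(0,0,4),(0,4,0),(0,3,3),(1,0,0)\}$. The point $(0,3,3)$ is nondominated and minimizes the first objective. It is not supported, since the midpoint of the first two points is $(0,2,2)$. It is also dominated in each $P(k)$, so it is still unknown after Step 2.

We therefore follow a slightly raised copy of each missing point through the algorithm. For integer data, a similar shift appears in [3, Remark 2.5].

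**Lemma 2.** *Let $x$ be an efficient solution that is not in $\bar X$ after Step 2. There are $j$ and $\delta>0$ such that*

$$w=z(x)+\delta(\mathbf 1-e^j)$$

*satisfies $y^I<w\leqq b$ and $y\not<w$ for all $y\in Y$. If $Y\subset\mathbb Z^p$, one can take $\delta=1$.*

**Proof.** By Step 1 we have $z(x)\ne y^I$. Choose $j$ with $z_j(x)>y^I_j$, so that $y^I<w$. Choose $\delta>0$ not exceeding any positive difference $y_k-y'_k$, where $y,y'$ range over the finitely many feasible points below $b$. Lemma 1 gives $z(x)<b$, and each $b_k$ is the $k$th entry of one of these points. Hence $w\leqq b$.

A feasible point $y<w$ would be below $b$. The choice of $\delta$ would then give $y\leqq z(x)$, while $y_j<z_j(x)$. This contradicts the efficiency of $x$. □

**Theorem 1.** *Under (A), the method with $\beta=\beta_0$ stops after at most $|\Lambda|$ executions of Step 5 and returns the set of all efficient solutions.*

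**Proof.** Step 5 is finite by (A), because $\beta(R)\leqq\lambda^Tb$. Each execution uses up a weight. If only one weight is left, it receives all of $UP$. Hence the method stops as claimed.

Let $x$ and $w$ be as in Lemma 2. Initially $w$ is below $b$. By (2), no update removes $w$ from the region below a list. Since $UP$ is empty at the end,

$$\text{some list }R\text{ satisfies }w\in{\downarrow}R\text{ when it is discarded.} \tag{3}$$

For this list and its weight, $\lambda^Tz(x)\leqq\lambda^Tw\leqq\beta_0(R)$, so $x$ has been enumerated. Thus $\bar X$ finally contains all efficient solutions. Every other member is dominated by one of them and is not returned. □

For finite $X$, Theorem 1 also justifies performing Step 2 recursively. The recursion ends with the enumeration of the optimal solutions of single-objective problems.

## 5. Upper bound values in the exploration

Suppose that $Y\subset\mathbb Z^p$. All points in the lists are then integer as well. For $u\in R$ and $j\in\{1,\dots,p\}$ we use the following sets.

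- $F_j(u)=\{v\leqq u:v_j=u_j\}$ is a facet of the orthant below $u$.
- $V_j(u)$ is any subset of $z(\bar X)\cap F_j(u)$.
- $N_j(u)$ is the set of maximal points among those $v\in F_j(u)$ for which no $y\in V_j(u)$ has $y_k<v_k$ for all $k\ne j$.

With entry $j$ deleted, $N_j(u)$ is a set $D(\cdot)$ in dimension $p-1$, so it is finite and is computed by (1). Letting $u$ and $j$ range over all their values, put

$$\beta_2(R)=\max\Big(\{\lambda^T(u-\mathbf 1)\}\cup\{\lambda^T(n-\mathbf 1+e^j):n\in N_j(u)\}\Big),$$

$$\beta_1(R)=\max\Big(\{\beta_2(R)\}\cup\{\lambda^Ty:y\in V_j(u)\}\Big).$$

Then $\beta_2\leqq\beta_1\leqq\beta_0$. For $p=3$, the points of $N_j(u)$ are the maximal local nadir points of the facet, and these are the values of [2, Section 5]. For $p>3$, a recursion over facets is outlined there. We use the explicit formulas above for every $p$ and allow larger values too.

**Proposition 3.** *Assume (A) and $Y\subset\mathbb Z^p$. With $\beta_1\leqq\beta\leqq\beta_0$ the method returns all efficient solutions. With $\beta_2\leqq\beta\leqq\beta_0$ it returns a complete set.*

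**Proof.** Termination and (3) hold as before. Take $x$, $j$ and $w$ from Lemma 2 with $\delta=1$, take $R$ from (3), and let $u\in R$ be above $w$.

If $z_j(x)<u_j$, then $z(x)\leqq u-\mathbf 1$. Hence $\lambda^Tz(x)\leqq\beta_2(R)$, and $x$ is enumerated.

Otherwise $z(x)$ and $w$ lie in $F_j(u)$. Suppose that $z(x)\notin V_j(u)$. A point $y\in V_j(u)$ with $y_k<w_k$ for all $k\neq j$ would satisfy $y\le z(x)$, which is impossible. By Proposition 1, $w\leqq n$ for some $n\in N_j(u)$. So $z(x)\leqq n-\mathbf 1+e^j$, and again $\lambda^Tz(x)\leqq\beta_2(R)$.

Finally, if $z(x)\in V_j(u)$, then $\bar X$ already contains a solution with image $z(x)$. Moreover $\lambda^Tz(x)\leqq\beta_1(R)$, so $x$ itself is enumerated when $\beta\geqq\beta_1$.

In every case $z(\bar X)$ finally contains $Y_N$, so only efficient solutions are returned. □

## 6. Conclusion

The description of the search area in [2] follows from compactness. Its update follows from the fact that each maximal point of the new area is below exactly one maximal point of the old area. Both arguments apply to any region, so they also cover the partial lists that occur during the exploration. Under (A), exactness is then obtained by following a single point through the updates. The analysis of infinite entries and extremal supported solutions in [2, Propositions 3–6] is not needed for this purpose.
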